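# On the Meeting Time of Four Coupled Conditional Particle Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heng, Houssineau and Jasra estimate the score of a partially observed diffusion without bias by running four coupled conditional particle filters, two on each of two discretization levels, until the chains on each level meet. They take the number of particles $N$ proportional to the number of observations $T$. We construct a model that satisfies their assumptions and has an exponentially stable filter, but on which no choice of $N$ gives their coupling polynomial cost. At any fixed level, with probability tending to one, $N$ times the meeting time exceeds $\exp(T^{1/2-\varepsilon})$ for every $N$, $\exp(T^{1-\varepsilon})$ when $N\propto T$, and $e^{cT}$ when $N\ge T^{1+\varepsilon}$. Part of the obstruction is shared by every faithful, weight-based resampling scheme with the same marginals across levels: if one level has met, independently started chains on the other need exponentially many particles to meet within a bounded number of iterations. On this model, exchanging the order of the two maximal couplings removes the obstruction. With $N$ of order $T^2$, the mean meeting time is then at most three, and the score increments have variance at most the square root of the step size, times a polynomial in $T$ and the level index.

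**Keywords:** partially observed diffusions, conditional particle filters, maximal couplings, meeting times, lower bounds.

## 1 Introduction

Let $(X_t)_{t\ge0}$ solve
$$dX_t=a_\theta(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_\star,\tag{1}$$
and let $y_1,\dots,y_T$ be conditionally independent observations with densities $g(y_t|X_t)$. The score $S(\theta)=\nabla_\theta\log p_\theta(y_{1:T})$ is a smoothing expectation. It can be approximated by discretizing (1) with step $\Delta_l=2^{-l}$ and iterating the conditional particle filter (CPF) of Andrieu et al. (2010). This leaves a discretization bias and a burn-in bias.

Heng, Houssineau and Jasra (2021), henceforth HHJ, remove both. They randomize the level as in Rhee and Glynn (2015), and on each level they run two chains until these meet, as in Jacob et al. (2020). Four CPFs must therefore be coupled. The key ingredient is a resampling scheme that couples the two levels of each chain maximally, as in Jasra et al. (2017), and then couples the two resulting joint laws maximally. HHJ prove that the meeting times have geometric tails for fixed $T$. They scale $N$ linearly with $T$, and report stable meeting times for an Ornstein–Uhlenbeck model. Chada et al. (2021) extend the methodology to Hessians.

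We ask whether these guarantees can be made polynomial in $T$. For fewer than four filters, the known results are encouraging. Under strong mixing, one CPF with $N\propto T$ mixes in a bounded number of iterations (Lindsten et al., 2015; Andrieu et al., 2018). For two CPFs coupled as in Chopin and Singh (2015), Lee et al. (2020) show that $N$ of order $2^TT$ suffices, and they expect this to be very conservative for many models. With backward sampling, Karjalainen et al. (2024) obtain meeting times of the optimal order $\log T$. On the negative side, Beh et al. (2026) show that maximally coupled resampling limits the variance rate of multilevel particle filters, a result about the step size. We know of no earlier lower bound that is specific to the coupling of four filters.

We show that the answer is no. The starting point is the known fact that three distributions cannot in general be coupled so that every pair is maximally coupled (Angel and Spinka, 2019). In the HHJ scheme this small loss compounds. A particle on which the chains disagree spoils others on which they agreed, so the disagreement grows geometrically, and increasing $N$ only delays its spread by a time of order $\log N$. We must also exclude that the chains come to agree gradually over many iterations. We do so with a drift inequality for the pair of trajectories.

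Section 2 gives the model and Section 3 recalls the algorithms. Section 4 states the results and Section 5 discusses their scope. The proofs are in the appendix. Numbered items of HHJ refer to the arXiv version of May 2021.

## 2 The model

### 2.1 Continuous-time description

Write $x=(u,u',v)\in\mathbb R^3$, let $\theta\in\mathbb R$ and $x_\star=0$, and set
$$a_\theta(x)=\begin{pmatrix}\theta\\0\\0\end{pmatrix},\qquad \sigma(x)=\begin{pmatrix}\cos v&\sin v&0\\ \sin v&-\cos v&0\\0&0&1\end{pmatrix}.$$
Letting one Brownian coordinate steer the noise of another is a device of Clark and Cameron (1980). With $\|\xi\|$ the distance from $\xi$ to $\mathbb Z$, put
$$\varphi(\xi)=\min\{1,\tfrac12+4\|\xi\|\},\qquad \varphi_*=\int_0^1\varphi=\tfrac{15}{16},\qquad g(y|x)=\frac{\varphi(\lambda u-y)}{\varphi_*},\quad y\in[0,1).$$

Let $\delta=10^{-4}$. We fix the absolute constant $\lambda\ge1$ so that $\lambda Y$ modulo $\mathbb Z^2$ has density in $[1-\delta,1+\delta]$ whenever $Y$ is a Gaussian vector in $\mathbb R^2$ with covariance at least $\frac12(1-\cos\delta)I_2$. The Fourier series of this density shows that every large $\lambda$ will do.

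The matrix $\sigma$ is symmetric and orthogonal, the coefficients are bounded with bounded derivatives, and $g$ is Lipschitz and bounded above and away from zero. Hence Assumptions 1 and 2 of HHJ hold.

### 2.2 Discrete-time approximation

Level $l$ uses the Euler–Maruyama scheme with step $\Delta_l$. The score $S_l(\theta)$ at that level is the smoothing expectation of $G(X)=U_T-\theta T$.

We call $\xi_t=\lambda U_t-y_t \bmod 1$ the *phase* of a particle, $\varphi(\xi_t)$ its *potential*, and $V_t$ its *angle*. At every level the phase is a Markov chain whose transition densities lie in $[1-\delta,1+\delta]$, and the potentials lie in $[\frac12,1]$. The filtering problem for the phase is thus very stable. The angle has no effect on the weights of a single filter, but it determines the joint law of particles that share a Brownian motion.

## 3 Score estimation

### 3.1 The coupled chains

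A CPF has labels $1,\dots,N$, and label $N$ carries a given reference trajectory. At time $t$, the weights $w_t$ are the potentials divided by their sum $Z_t$. Each label $n<N$ draws an ancestor from $w_t$ and moves from that ancestor for one unit of time, using a new Brownian motion. Label $N$ is its own ancestor. At time $T$ one label is drawn from $w_T$, and the trajectory along its lineage is returned. In our model every weight lies in $[1/(2N),2/N]$.

The 4-CCPF of HHJ runs four CPFs, one for each of two chains on each of the levels $l-1$ and $l$. A label uses the same Brownian motion in all four filters. The four ancestors of each label $n<N$, and the four final labels, are drawn from a coupling of the four weight vectors, independently for different draws. A *scheme* is a rule that selects this coupling as a function of the four weight vectors.

We denote the chains by $X^s(i)$ and $\bar X^s(i)$, for $s\in\{l-1,l\}$. The pairs $(X^{l-1}(0),X^l(0))$ and $(\bar X^{l-1}(0),\bar X^l(0))$ are independent, and each consists of two Euler paths driven by one Brownian motion. The first chain makes one step alone, with its two levels coupled by (3) below. The 4-CCPF then maps $(X(i),\bar X(i-1))$ to $(X(i+1),\bar X(i))$. Let
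$$\tau^s=\inf\{i\ge1:X^s(i)=\bar X^s(i-1)\},\qquad \bar\tau=\tau^{l-1}\vee\tau^l .$$
For $0\le b\le I$, the increment $S_l-S_{l-1}$ is estimated by $\widehat I_l=\widehat S_l-\widehat S_{l-1}$, where
$$\widehat S_s=\frac{\sum_{i=b}^IG(X^s(i))}{I-b+1}+\sum_{i=b+1}^{\tau^s-1}\Big(1\wedge\frac{i-b}{I-b+1}\Big)\big\{G(X^s(i))-G(\bar X^s(i-1))\big\}.\tag{2}$$
Computing $\widehat I_l$ costs at least $N\bar\tau$, whatever the values of $b$ and $I$.

### 3.2 Coupled resampling schemes

For weight vectors $w$ and $p$ at total variation distance $e$, the maximal coupling with independent residuals is
$$R_{w,p}(i,j)=\mathbb 1_{\{i=j\}}(w_i\wedge p_i)+\frac{(w_i-p_i)^+(p_j-w_j)^+}{e},\tag{3}$$
with $0/0=0$. Let $w,\bar w$ be the weights of the two chains on one level, with ancestors $A,\bar A$. Let $p,\bar p$ be their weights on the other level, with ancestors $B,\bar B$. Put $R=R_{w,p}$ and $\bar R=R_{\bar w,\bar p}$.

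The *HHJ scheme* (their Algorithm 5) first draws $(A,B)\sim R$.

- **Copy step.** If exactly one of the equalities $w=\bar w$ and $p=\bar p$ holds, the second chain copies the ancestor on that level. It draws its other ancestor from the conditional law under $\bar R$.
- **Maximal step.** Otherwise, $(\bar A,\bar B)=(A,B)$ with probability $1\wedge\bar R(A,B)/R(A,B)$. On rejection, $(\bar A,\bar B)$ is drawn independently from the law proportional to $(\bar R-R)^+$.

We call a scheme *admissible* if $(A,B)\sim R$, $(\bar A,\bar B)\sim\bar R$, and equal weights on a level give equal ancestors on that level. The last condition is faithfulness, which keeps chains together once they have met. The HHJ scheme is admissible.

The *transposed scheme* applies the maximal step to the laws $R_{w,\bar w}$ of $(A,\bar A)$ and $R_{p,\bar p}$ of $(B,\bar B)$. HHJ consider this ordering under the name "other maximal" and set it aside on numerical grounds.

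## 4 Analysis

All results concern the model of Section 2. They hold for every $\theta$ and every data sequence, with constants that depend on neither.

**Theorem 1.** *For each $\varepsilon\in(0,1)$ there is $C<\infty$ such that, under the HHJ scheme, for all $l,T\ge1$, $N\ge2$, $s\in\{l-1,l\}$ and $x>0$,*
$$\mathbb P(N\tau^s\le x)\le 3x\exp\big(-\Delta_l^{C}\min\{T,N^{1-\varepsilon}\}\big).\tag{4}$$
*Moreover, $\mathbb P(N\tau^s\le x)\le xe^{-T/(3N)}$ and $\mathbb E[\bar\tau]\le1+16^T$.*

The last two bounds are elementary. Together with (4), the last one shows that at a fixed level $\log\bar\tau$ is of exact order $T$ when $T^{1+\varepsilon}\le N\le e^{cT}$, for a small enough $c>0$.

**Corollary 1.** *Fix $\varepsilon\in(0,\frac12)$. Under the HHJ scheme, with $N$ depending arbitrarily on $T$, the following hold with probability tending to one as $T\to\infty$.*

1. *If $l$ is fixed and $N\ge T^{1+\varepsilon}$, then $N\bar\tau\ge e^{cT}$ for some $c=c(l,\varepsilon)>0$.*
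2. *If $\Delta_l\ge T^{-c'}$ and $N\ge\varepsilon T$, then $N\bar\tau\ge\exp(T^{1-\varepsilon})$.*
3. *If $\Delta_l\ge T^{-c'}$, then $N\bar\tau\ge\exp(T^{1/2-\varepsilon})$.*

*In the last two statements $c'=c'(\varepsilon)>0$, and $l$ may depend on $T$.*

One might hope to repair the scheme by improving the copy step or the law used after a rejection. The next result limits all such repairs.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Use any admissible scheme, with $l,T\ge1$ and $N\ge2$. Start with equal trajectories on one level. On the other level, start with two independent trajectories, one of which has the law of the Euler scheme. Then the probability that these two meet within $n$ applications of the 4-CCPF is at most*
$$\min\Big\{3N^{4n+1}\exp\big(-\Delta_l^C\min\{T,N\}\big),\ 2ne^{-T/(3N)}\Big\}.$$

For fixed $n$ and $l$, this tends to zero whenever $\log N=o(T)$. In particular, the uniform meeting probability in Lemma 14 of HHJ cannot be bounded below by an inverse polynomial in $T$, for any admissible scheme and any polynomial $N$.

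The difficulty lies in the order of the couplings and not in the model.

**Theorem 3.** *There is an absolute constant $C$ such that, under the transposed scheme, for all $l,T\ge1$, $N\ge CT^2$, $0\le b\le I$ and $n\ge0$,*
$$\mathbb P(\bar\tau>n+1)\le2^{-n},\qquad \mathbb E\big[\widehat I_l^{\,2}\big]\le C(I+l)^6(NT)^4\Delta_l^{1/2}.$$

Thus $\mathbb E[\bar\tau]\le3$ at every level. Up to the power of $l$, the rate $\Delta_l^{1/2}$ is the one that HHJ conjecture for their own scheme when $\sigma$ is not constant.

## 5 Scope of the results

In our model the Euler scheme is exact in law, though not pathwise. This is immaterial for the lower bounds. At $\theta=0$ the same four filters arise from any drift of the form $\theta a(x)$, so Theorems 1 and 2 apply there too.

The constants are large and have not been optimized. Theorem 1 gives little information if even the coarsest step size is a high power of $1/T$. For $N\propto T$, we do not know whether $\exp(T^{1-\varepsilon})$ can be replaced by $e^{cT}$. Theorem 2 concerns a state in which one level has already met, and does not cover every admissible scheme from the standard initialization.

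The lower bounds use the fact that common noise does not bring two angles together. They say nothing about contracting dynamics such as the Ornstein–Uhlenbeck process, and so are compatible with the experiments of HHJ. The variance bound in Theorem 3 is small only at fine levels. It also does not give finite variance together with finite expected cost after the level is randomized.

## A Theoretical analysis

### A.1 Introduction and preliminaries

Fix $l\ge1$ and write $\Delta=\Delta_l\le\frac12$. The constants $c,C>0$ are absolute, except in the proofs of Theorem 1 and Corollary 1, where they may depend on $\varepsilon$. We write $c_l$ for a level-dependent constant that is at least $\Delta^C$, and $C_l$ for one that is at most $\Delta^{-C}$. Values may change between occurrences. The following constants are all of the type $c_l$:
$$q=\frac{\Delta}{320},\qquad \alpha=\frac{q^2}{16},\qquad\kappa=\frac{\alpha q}{2000},\qquad\vartheta=\frac{\kappa q}{10^4},\qquad\zeta=\frac{\vartheta}{100}.$$
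Two particles are *$x$-separated* if the difference of their angles is at distance at least $x$ from $\pi\mathbb Z$. By unimodality, a Gaussian variable with variance $s^2$, reduced modulo $a$, has density at most $1/a+1/(s\sqrt{2\pi})$.

Section A.2 treats one unit of time. Section A.3 treats in turn a single filter, one resampling step, one application of the 4-CCPF, and its iteration.

### A.2 Results on the time-discretized diffusion

**Lemma 1.** *Move finitely many particles, each on level $l-1$ or $l$, for one unit of time with a common Brownian motion, from arbitrary initial states.*

1. *Each increment of $U$ is $\mathcal N(\theta,1)$. All angles receive the same increment $H+H'$, where $H\sim\mathcal N(0,\frac12)$ is independent of $H'$ and the increments of $U$ taken together.*
2. *If two particles are $\delta$-separated, their new phases $\xi,\xi'$ have joint density in $[1-\delta,1+\delta]$.*
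3. *If two particles are on different levels, then $\mathbb P(\varphi(\xi)-\varphi(\xi')\ge q)\ge q$. If they are on the same level and $\vartheta$-separated, then $\mathbb P(\varphi(\xi)-\varphi(\xi')\ge\vartheta/8)\ge\vartheta/40$.*

*Proof.* Let $\eta_1,\dots,\eta_{2^l}$ be the increments of $W^3$ on the fine grid. Given these, the increments of $U$ are jointly Gaussian with mean $\theta$ and variance one. For initial angles $v,v'$, their correlation is $\varrho=\cos(v-v')$ on a common level. If $v$ belongs to the fine level and $v'$ to the coarse level, it is
$$\varrho=\tfrac12\cos(v-v')+\Delta\sum_{k\text{ odd}}\cos(v-v'+\eta_k).$$
This conditional law does not involve the even-indexed $\eta_k$. Taking $H$ to be their sum proves (1). Under $\delta$-separation, $|\varrho|\le\frac12(1+\cos\delta)$, so (2) follows from the choice of $\lambda$.

For (3), condition on the $\eta_k$ and suppose that $1-|\varrho|\ge x^2$. With probability at least $(1-\delta)x/8$ we have $\|\xi'\|\le x/16$. Given the second particle, $\xi$ has density at most $2/x$, so $\|\xi\|>x/8$ with probability at least $\frac12$. Hence $\varphi(\xi)-\varphi(\xi')\ge x/4$ with probability at least $x/20$.

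Since $1-\cos y\ge y^2/4$ on $[0,\pi/2]$, we may take $x=\vartheta/2$ on a common level. Across levels, $v-v'+\eta_1$ is at distance at least $\Delta^{1/2}/4$ from $\pi\mathbb Z$ with probability at least $\frac12$. On that event we may take $x=\Delta/8$. ∎

### A.3 Results on coupled conditional particle filters

Consider one application of the 4-CCPF with given references. Let $H_t^n$ and $H_t'^n$ be the variables of Lemma 1 for label $n<N$ on $[t-1,t]$. Let $\mathcal F_t$ be generated by these variables and the $(U,V)$-coordinates at integer times up to $t$, together with the ancestors drawn before $t$. Let $\mathcal F_t^+$ also include the ancestors drawn at $t$. The coordinate $u'$ affects none of these quantities.

A scheme sees only the weights. Hence $H_t=(H_t^n)_{n<N}$ is independent of the past, the variables $H'_t$, and the phases and ancestors at time $t$. Conditionally on all of those, two particles that have **different labels** at time $t$ satisfy
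$$\mathbb P(\text{they are not $x$-separated})\le2x,\tag{5}$$
because at least one of the labels is not $N$. Two particles with the same label $n<N$ keep the difference of their angles during the move.

#### A.3.1 Results for a single filter

The next two lemmas hold for every scheme, every reference and every $N\ge2$. Their arguments are standard; compare Del Moral and Guionnet (2001) and Del Moral et al. (2010). Let $M_t$ be the transition kernel of the phase, $\mu_t$ its exact predictive law, and $z_t=\mu_t(\varphi)$. These do not depend on the level, and $|z_t/\varphi_*-1|\le\delta$. Define
$$f_T=1,\qquad h_t=\varphi f_t/z_t,\qquad f_{t-1}=M_th_t .$$
The filter mean of $f_t$ does not depend on $t$, so it equals one. The bounds on $M_t$ then give $0.99\le f_t\le1.01$ and $\frac12\le h_t\le1.1$.

**Lemma 2.** *In each filter, $\mathbb P(|Z_t/N-z_t|>x)\le Ce^{-cNx^2}$ for all $t$ and $x>0$.*

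*Proof.* Let $\mu_t^N$ be the empirical law of the phases. For $r\ge2$, put $\mathrm{err}_t=\sup_{|\psi|\le1}\|\mu^N_t(\psi)-\mu_t(\psi)\|_r$. Given $\mathcal F_{t-1}$, the first $N-1$ phases are i.i.d. For $t\ge2$, their conditional mean of $\psi$ differs from $\mu_t(\psi)$ by $\mu^N_{t-1}(\psi')/\mu^N_{t-1}(\varphi)$, where $\psi'=\varphi\,(M_t\psi-\mu_t\psi)$. For $t=1$ there is no difference.

Since $|\psi'|\le2\delta$ and $\mu_{t-1}(\psi')=0$, Hoeffding's inequality gives $\mathrm{err}_t\le C\sqrt{r/N}+4\delta\,\mathrm{err}_{t-1}$. Thus $\mathrm{err}_t\le C\sqrt{r/N}$ for all $r$, which implies the tail bound. ∎

Let $K_t$ be the label of the output lineage at time $t$. For $t\le u$, let $W_{t,u}(n)$ be the total weight at time $u$ of the descendants of label $n$ at time $t$.

**Lemma 3.** *In each filter, for $n<N$,*
$$\mathbb P(K_t=n\mid\mathcal F_t)\le\frac3N,\qquad \mathbb P(K_t=N)\le\frac{3(T-t+1)}N,$$
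$$\mathbb P(K_1\ne N)\le e^{-T/(3N)},\qquad \mathbb E\sum_{i=1}^N W_{t,u}(i)^2\le\frac{3(u-t+1)}N .$$

*Proof.* Condition on $\mathcal F_t$ and on all later phases of this filter. Its ancestors from time $t$ onwards and its final label are then independent. A label $n<N$ at time $u+1$ has ancestor $i$ with probability proportional to $w_u^iM_{u+1}(\xi_u^i,\xi_{u+1}^n)$. This probability lies in $[1/(3N),3/N]$, as do the probabilities of the final label.

Tracing the output lineage backwards gives the first three bounds. The last expectation is the probability that two independent draws from $w_u$ have a common ancestor at time $t$. The draws coincide, and distinct lineages merge at a given step, with probability at most $3/N$. ∎

#### A.3.2 Results for one resampling step

Until the end of Section A.3.4 we assume $N\ge C_l$ for a large enough $C_l$. The level whose meeting we study is the *main* level, with weights $w,\bar w$. The other is the *auxiliary* level, with weights $p,\bar p$. Either can be the finer one. We treat two cases together:

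- **(a)** the HHJ scheme, with arbitrary references;
- **(b)** an admissible scheme, with equal auxiliary references.

In case (b) the auxiliary filters coincide, so $B=\bar B$ always.

Let $\varphi_i,\bar\varphi_i,\varphi'_i,\bar\varphi'_i$ be the potentials behind $w_i,\bar w_i,p_i,\bar p_i$ at time $t$, and set
$$\mathsf I_t=\{i<N:\varphi_i-\varphi_i'\ge q\},\qquad \mathsf J_t=\{j<N:\varphi_j\le\tfrac34,\ \varphi'_j=\bar\varphi_j=1\}.$$
Define $\bar{\mathsf I}_t$ like $\mathsf I_t$, for the second chain. Let $\mathcal T_t$ be the event that $|Z_t/N-z_t|\le\zeta$ in all four filters and $|\mathsf I_t|,|\bar{\mathsf I}_t|\ge qN/2$. Lemmas 1 and 2 and Hoeffding's inequality give
$$\mathbb P(\mathcal T_t^c)\le Ce^{-c_lN}.\tag{6}$$

On $\mathcal T_t$, the four numbers $N/Z_t$ are at least one and differ by at most $3\zeta$. So if one potential at a label exceeds another by at least $x\ge0$, the corresponding difference of weights is at least $(x-3\zeta)/N$. For $i\in\mathsf I_t$ and $j\in\mathsf J_t$, this gives $\bar w_j>w_j$ and
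$$w_i-p_i\ge\frac q{2N},\qquad p_j-w_j\ge\frac1{5N},\qquad \bar p_j-\bar w_j\le\frac{3\zeta}N.\tag{7}$$
The distances $e$ and $\bar e$ in (3) are therefore at least $q^2/4$. It follows that all off-diagonal entries of $R$ and $\bar R$ are at most $C_l/N^2$, and that
$$R(i,j)-\bar R(i,j)\ge\frac{q}{10N^2}-\frac{24\zeta}{q^2N^2}\ge\frac q{20N^2},\qquad i\in\mathsf I_t,\ j\in\mathsf J_t.\tag{8}$$

Write $P_t$ for the law of one draw $(A,\bar A,B,\bar B)$ given $\mathcal F_t$. For every set $F$ of pairs,
$$P_t\big((A,B)\in F,\ \bar A\ne A\big)\ge R(F)-\bar R(F)-P_t\big((A,B)\in F,\ \bar A=A,\ \bar B\ne B\big).\tag{9}$$
This inequality is the source of the lower bounds. The first chain has a surplus of $j\in\mathsf J_t$ on its auxiliary level and must pair it with other labels $i$. The second chain has almost no such surplus, so the chains disagree on offspring of $i$, even if they agreed on $i$ itself.

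**Lemma 4.** *On $\mathcal T_t\cap\{\mathsf J_t\neq\emptyset\}$ we have $P_t(A=\bar A,\,B\ne\bar B)\le2/N$. On the event $\Omega_t=\mathcal T_t\cap\{|\mathsf J_t|\ge\alpha N/40\}$,*
$$P_t(A=\bar A=i)\le(1-\kappa\mathbb 1_{\{i\in\mathsf I_t\}})\,w_i .\tag{10}$$
*In case (a) we also have, on $\Omega_t$,*
$$P_t(A=i,\ \bar A=i')\le C_l/N^2\qquad(i\ne i').\tag{11}$$

*Proof.* Since $w\ne\bar w$, either $B=\bar B$ surely or the maximal step is used. In the maximal step, let $d$ be the total variation distance between $R$ and $\bar R$. Then
$$P_t(\text{rejection},\,A=i,\,\bar A=i')=r_i\bar r_{i'}/d,$$
where $r_i=\sum_j(R-\bar R)^+(i,j)\le w_i$, similarly $\bar r_{i'}\le\bar w_{i'}$, and $\sum_ir_i=d$. Summing over $i=i'$ proves the first claim.

On $\Omega_t$, (8) gives $d\ge c_l$, so the displayed probability is at most $C_l/N^2$. This proves (11) for the maximal step. It also shows that $P_t(A=\bar A=i,B\ne\bar B)\le C_l/N^2$ in every case. For $i\in\mathsf I_t$, apply (8) and (9) with $F=\{i\}\times\mathsf J_t$:
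$$P_t(A=i,\ \bar A\ne i)\ge\frac{\alpha q}{800N}-\frac{C_l}{N^2}\ge\frac{2\kappa}N\ge\kappa w_i .$$
This is (10).

In the copy step, the probability in (11) equals $\sum_jR(i,j)\bar R(i',j)/p_j$. The term $j=i'$ is at most $R(i,i')\le C_l/N^2$. In the other terms $\bar R(i',j)\le C_l/N^2$, and $\sum_jR(i,j)/p_j\le4$. ∎

Call a label $n<N$ *active* at time $t$ if the main particle of the first chain is $\delta$-separated both from the main particle of the second chain and from the auxiliary particle of the first chain. The number $n_t$ of active labels is $\mathcal F_{t-1}^+$-measurable. Put $k_*=\lfloor\alpha N\rfloor$.

**Lemma 5.** *For $t<T$ and $k=n_t\wedge k_*$, with absolute constants,*
$$\mathbb P\big(\mathcal T_t\cap\{n_{t+1}<1.001k\}\mid\mathcal F_{t-1}^+\big)\le Ce^{-ck}.$$
*For $t\le T$, the same bound holds for $\mathbb P(|\mathsf J_t|<k/20\mid\mathcal F^+_{t-1})$.*

*Proof.* We may assume that $k$ exceeds any given absolute constant. Let $\mathsf A$ consist of the first $k$ active labels. The sets $\{\varphi\le\frac34\}$ and $\{\varphi<1\}$ have lengths $\frac18$ and $\frac14$. By Lemma 1(2), each $j\in\mathsf A$ therefore belongs to $\mathsf J_t$ with probability at least
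$$\frac{1-\delta}8-2\,\frac{1+\delta}{32}\ge\frac1{17}.$$
Labels move independently. So, outside an event of probability $Ce^{-ck}$,
$$|\mathsf J_t\cap\mathsf A|\ge k/20,\qquad\sum_{i\in\mathsf A}\varphi_i\ge(1-2\delta)\varphi_*k .$$
Assume these inequalities and $\mathcal T_t$. Then $N\sum_{i\in\mathsf A}w_i\ge(1-4\delta)k$. For $j\in\mathsf J_t\cap\mathsf A$, (3) and (7) give
$$R(\mathsf A^c\times\{j\})\ge\frac1{5N}\Big(1-\frac{2k}{Ne}\Big)\ge\frac1{10N},\qquad\bar R(\mathsf A^c\times\{j\})\le\frac{3\zeta}N .$$
For one draw, consider the event
$$\mathcal E=\{A\in\mathsf A\}\cup\{A\notin\mathsf A,\ B\in\mathsf J_t\cap\mathsf A,\ \bar A\ne A\}.$$
By (9) and Lemma 4,
$$NP_t(\mathcal E)\ge(1-4\delta)k+\frac k{20}\Big(\frac1{10}-3\zeta\Big)-2\ge1.004k-2.$$

On $\mathcal E$, each of the pairs $(A,\bar A)$ and $(A,B)$ consists either of one active label or of two different labels. View $F=P_t(\mathcal E,\text{ the offspring is not active})$ as a function of $H_t$. By (5), its mean is at most $4\delta P_t(\mathcal E)$.

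Changing $H_t^i$ changes $F$ by at most $d_i=P_t(\mathcal E,\ i\in\{A,\bar A,B\})\le6/N$, and $\sum_id_i\le3P_t(\mathcal E)$. McDiarmid's inequality, $\mathbb P(F>\mathbb EF+x)\le\exp(-2x^2/\sum_id_i^2)$, gives
$$\mathbb P\big(F>5\delta P_t(\mathcal E)\big)\le\exp\big(-\delta^2NP_t(\mathcal E)/9\big)\le Ce^{-ck}.$$
Outside this event, $n_{t+1}$ is binomial given $\mathcal F_t$, with mean at least $1.003k-2$. A Chernoff bound completes the proof. ∎

#### A.3.3 Results for the forward pass

Fix $1\le m\le\min\{T,N\}$. In this section and the next we look only at the last $m$ observation times, and renumber them $1,\dots,m$. A time is a *seed* if the two main references are $\vartheta$-separated at that time. Let $s_t$ be the number of seeds in $\{1,\dots,t\}$. Put
$$\varsigma=\inf\{t\in\{1,\dots,m\}:n_t\ge k_*\},\qquad\mathcal T=\bigcap_{t=1}^m\mathcal T_t,\qquad\mathcal G=\mathcal T\cap\bigcap_{\varsigma\le t\le m}\Omega_t ,$$
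with $\inf\emptyset=\infty$. By (6), Lemma 5 and a union bound,
$$\mathbb P(\mathcal G^c)\le e^{-\beta_0N}\quad\text{for some }\beta_0\ge c_l.\tag{12}$$

**Lemma 6.** *There is $\beta\in[c_l,1]$ such that $\mathbb P(\varsigma>t,\ \mathcal T)\le2Ne^{-\beta s_t}$ for $0\le t\le m$.*

*Proof.* For an absolute constant $k_0$, let
$$\Psi_t=\min\{1,k_0/n_t\}\,\mathbb 1_{\{\varsigma>t\}}\,\mathbb 1_{\mathcal T_1\cap\dots\cap\mathcal T_{t-1}} .$$
If $k_0$ is large, Lemma 5 gives $\mathbb E[\Psi_{t+1}|\mathcal F_{t-1}^+]\le(1-c)\Psi_t$ on $\{n_t\ge k_0\}$. On $\{n_t<k_0\}$ we have $\Psi_{t+1}\le\Psi_t$. So $\Psi$ is a supermartingale.

Let $t\le m-3$ be a seed. We claim that, with conditional probability at least $c_l$, either $\mathcal T_{t+1}\cap\mathcal T_{t+2}$ fails or $n_{t+3}\ge2k_0$. This takes three steps.

- **Time $t$.** With probability at least $\frac14$, some label $n<N$ draws $A=N$. Take the first such label. Its main particles are $\vartheta$-separated surely if $\bar A=N$, and with probability at least $1-2\vartheta$ otherwise, by (5).
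- **Time $t+1$.** Call this label $i$. By Lemma 1(3), $\varphi_i-\bar\varphi_i\ge\vartheta/8$ with probability at least $\vartheta/40$. On $\mathcal T_{t+1}$ we then have $P_{t+1}(A=i\ne\bar A)\ge w_i-\bar w_i\ge\vartheta/(16N)$. With probability at least $c\vartheta$, some label makes such a draw and, by (5), has $\delta$-separated main particles.
- **Time $t+2$.** Call this label $i'$. It lies in $\mathsf I_{t+2}$ with probability at least $q$. On $\mathcal T_{t+2}$ we then have $P_{t+2}(A=i'\ne B)\ge q/(2N)$. With probability at least $cq^{4k_0}$, at least $4k_0$ labels make such a draw. Each is active with probability at least $1-4\delta$, so at least half are active with probability at least $1-8\delta$.

This proves the claim. It follows that $\mathbb E[\Psi_{t+3}|\mathcal F^+_{t-1}]\le(1-c_l)\Psi_t$ at every seed $t\le m-3$, whatever the value of $n_t$. We may take $c_l\le\frac12$.

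Up to time $t-3$ there are at least $s_t/3-1$ seeds spaced three or more apart. Hence $\mathbb E\Psi_t\le2(1-c_l)^{s_t/3}$. Finally, $\Psi_t\ge1/N$ on $\{\varsigma>t\}\cap\mathcal T$. ∎

We next show that, once disagreement has spread, every pair of lineages is often separated. Fix $r\ge0$. For labels $n,n'$ at time $t>r$, follow the main lineage of $n$ in the first chain and that of $n'$ in the second. Set $Q_t(n,n')=0$ if both lineages have label $N$ at some time in $(r,t]$. Otherwise set $Q_t(n,n')=\vartheta^\nu$, where $\nu$ counts the times in $(r,t]$ at which they have different labels and are $\vartheta$-separated. Put
$$\mathcal Q_{r,t}=\mathbb 1_{\Omega_{r+1}\cap\dots\cap\Omega_{t-1}}\sum_{n,n'}Q_t(n,n'),\qquad\beta_1=\kappa q/12 .$$

**Lemma 7.** *For $0\le r<t\le m$, $\ \mathbb E[\mathcal Q_{r,t}\mid\mathcal F_r]\le CN^2e^{-\beta_1(t-r)}$.*

*Proof.* Let $\xi_u^n$ be the main phases of the first chain. For $u>r$ define
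$$D_u=\frac1N\sum_{n\ne n'}Q_u(n,n'),\qquad E_u=\frac1N\sum_{n<N}Q_u(n,n)\,h_u(\xi^n_u)\,(1-\kappa\mathbb 1_{\{n\in\mathsf I_u\}}).$$
Since $Q_u(N,N)=0$, we have $\sum_{n,n'}Q_u(n,n')\le N(D_u+4E_u)$.

Different labels draw their ancestors independently, and in each filter a particle has at most three offspring on average. By (5), the new factor in $Q_{u+1}(n,n')$ has conditional mean at most $3\vartheta$ when $n\ne n'$. Hence
$$\mathbb E[D_{u+1}|\mathcal F_u]\le27\vartheta\,(D_u+4E_u).\tag{13}$$

Suppose a label $n<N$ has main ancestors $(i,i')$, so that $Q_{u+1}(n,n)=Q_u(i,i')$. By Lemma 1(3), the conditional mean of $h_{u+1}(\xi^n_{u+1})(1-\kappa\mathbb 1_{\{n\in\mathsf I_{u+1}\}})$ is at most $(1-\kappa q/3)f_u(\xi_u^i)$. On $\Omega_u$ we have $w_if_u(\xi^i_u)\le(1+2\zeta)h_u(\xi_u^i)/N$. Use (10) for $i=i'$, and the bound $P_u(A=i,\bar A=i')\le2/N$ for $i\neq i'$. This gives, on $\Omega_u$,
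$$\mathbb E[E_{u+1}|\mathcal F_u]\le(1-\kappa q/3)(1+2\zeta)E_u+3D_u\le(1-2\beta_1)E_u+3D_u .$$
Since $648\vartheta\le\beta_1$, the two inequalities yield
$$\mathbb E[E_{u+1}+6D_{u+1}|\mathcal F_u]\le(1-\beta_1)(E_u+6D_u)\quad\text{on }\Omega_u .$$
Iterate this from $E_{r+1}+6D_{r+1}\le7N$. ∎

#### A.3.4 Results for one application of the kernel

Set
$$\omega=\frac{\beta}{\log(1/\vartheta)},\qquad\Lambda=\frac{24}{\beta\wedge\beta_1},\qquad\gamma=\min\Big\{\frac{\beta_0}2,\frac{\omega\beta_1}2,\frac1\Lambda\Big\},\qquad\ell=\lceil\Lambda\log N\rceil .$$
Then $\omega\le1$ and $c_l\le\gamma\le\beta/4$. For references $\mathbf x$, define
$$L(\mathbf x)=\sum_{t=0}^me^{\gamma t-\beta s_t}.$$
Always $L\ge1$, and $L\ge e^{\gamma m}$ if the main references are equal. Let $\mathbf x'$ be the output of the 4-CCPF, $s'_t$ its seed counts, and $K_t,\bar K_t$ the labels of its two main lineages. Let
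$$\mathcal R=\{K_t\ne\bar K_t\text{ for }1\le t\le\ell\}\cap\{s'_\ell\ge\ell/2\}.$$

**Lemma 8.** *We have $\mathbb E[L(\mathbf x')]\le N^4L(\mathbf x)$. If $\ell\le m$, then also*
$$\mathbb E[L(\mathbf x')\mathbb 1_{\mathcal R\cap\mathcal G}]\le3N^2+L(\mathbf x)/N .$$

*Proof.* By (12), $\mathbb E[L(\mathbf x')\mathbb 1_{\mathcal G^c}]\le1$. Put $\hat\varsigma=\varsigma\wedge m$. Lemma 6 and (12) give
$$\mathbb E[e^{\gamma\hat\varsigma}]\le1+\sum_{t=0}^{m-1}e^{\gamma(t+1)}\,\mathbb P(\varsigma>t,\mathcal T)\le CN\,L(\mathbf x).\tag{14}$$
Define $Y_r=1+\sum_{t=r+1}^me^{\gamma(t-r)}\mathcal Q_{r,t}^\omega$. By Lemma 7 and Jensen's inequality, $\mathbb E[Y_r|\mathcal F_r]\le C_lN^2$.

Let $\rho$ be the last time in $\{1,\dots,m\}$ at which $K_t=\bar K_t=N$, or $0$ if there is none. Then $s_t'=s_t$ for $t\le\rho$. On $\mathcal G$, for $t>r\ge\rho\vee\hat\varsigma$,
$$e^{-\beta(s'_t-s'_r)}\le Q_t(K_t,\bar K_t)^\omega\le\mathcal Q_{r,t}^\omega .$$
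Consequently,
$$\sum_{t=r}^me^{\gamma t-\beta s'_t}\le e^{\gamma r-\beta s'_r}\,Y_r.\tag{15}$$
Take $r=\rho\vee\hat\varsigma$ and sum over the possible values of $\rho$. On $\mathcal G$ this gives
$$L(\mathbf x')\le L(\mathbf x)+e^{\gamma\hat\varsigma}(m+Y_{\hat\varsigma})+\sum_{r=0}^me^{\gamma r-\beta s_r}Y_r .$$
Since $\hat\varsigma$ is a stopping time, the right side has mean at most $C_lN^3L(\mathbf x)$. The first claim follows.

On $\mathcal R$ we have $\rho=0$. Using (15) with the stopping time $r=\hat\varsigma\vee\ell$, we obtain on $\mathcal R\cap\mathcal G$
$$L(\mathbf x')\le\ell e^{\gamma\ell}+e^{(\gamma-\beta/2)\ell}e^{\gamma\hat\varsigma}(m+Y_r).$$
The first term is at most $3N^2$. The second has mean at most $C_lN^3e^{-\beta\ell/4}L(\mathbf x)\le L(\mathbf x)/N$. ∎

**Lemma 9.** *In case (a), if $2\ell\le m$, then $\mathbb P(\mathcal R^c\cap\mathcal G\cap\{\varsigma\le m/2\})\le C_l\ell^2m/N$.*

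*Proof.* On the event considered, $\Omega_u$ holds for all $u>m-\ell$, and one of the following three things happens.

*The labels agree throughout $(m-\ell,m]$.* Then either $K_{m-\ell+1}=N$ or $\mathcal Q_{m-\ell,m}\ge1$. By Lemmas 3 and 7, this has probability at most $3\ell/N+CN^2e^{-\beta_1\ell}\le4\ell/N$.

*The labels differ for the last time at some $u>m-\ell$, but agree at some $t\le\ell$.* Fix $u$ and $t$, and let $i\ne i'$. Given $\mathcal F_u$ and on $\Omega_u$, the probability that the last difference is at $u$ with $(K_u,\bar K_u)=(i,i')$ is at most $C_l/N^2$. For $u=m$ this is (11). For $u<m$, one of the labels $n<N$ must draw $(i,i')$ and then satisfy $K_{u+1}=n$, so we combine (11) with the first bound of Lemma 3.

As $N^{-2}\le4w_i\bar w_{i'}$, summing over the pairs whose lineages have the same label at time $t$ gives at most
$$C_l\,\mathbb E\sum_nW_{t,u}(n)\bar W_{t,u}(n)\le C_lm/N,$$
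by the Cauchy–Schwarz inequality and Lemma 3. There are $\ell^2$ choices of $(t,u)$.

*The labels differ at all times $1,\dots,\ell$, but $s'_\ell<\ell/2$.* Take $r=0$, and restrict the sum defining $D_u$ to pairs whose labels differ at all times $1,\dots,u$. The proof of (13) shows that the mean of this restricted sum contracts by the factor $27\vartheta$ at each step. Markov's inequality bounds the probability by
$$N^2(27\vartheta)^{\ell-1}\vartheta^{-\ell/2}\le N^2\vartheta^{-1}e^{-\ell}\le1/N.\qquad∎$$

#### A.3.5 Results for the iterated chains

Suppose the initial main trajectories are independent and one of them is an Euler path. This holds in Theorem 2, and in Theorem 1 for $\mathbf x_0=(X(1),\bar X(0))$. The angle of the Euler path is a Gaussian random walk, so each time is a seed with conditional probability at least $1-2\vartheta$. Hence $\mathbb E[e^{-\beta s_t}]\le e^{-\beta t/4}$, and
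$$\mathbb E[L(\mathbf x_0)]\le m+1.\tag{16}$$

The two trajectories also differ almost surely at the first observation time of the whole record. They cannot meet until one of the outputs leaves its reference at that time. By Lemma 3, for every scheme and every $N\geq 2$,
$$\mathbb P(\text{meeting within $n$ applications})\le2ne^{-T/(3N)}.\tag{17}$$
Let $\mathbf x_i$ denote the state after $i$ applications of the 4-CCPF.

*Proof of Theorem 2.* Take $m=\min\{T,N\}$. Case (b) applies at every iteration. If $N\ge C_l$, Lemma 8 and (16) give $\mathbb E[L(\mathbf x_n)]\le2N^{4n+1}$, whereas meeting forces $L(\mathbf x_n)\ge e^{\gamma m}$. Markov's inequality gives the first bound. If $N<C_l$, that bound exceeds one when $C$ is large. The second bound is (17). ∎

*Proof of Theorem 1.* Take $m=\min\{T,\lfloor N^{1-\varepsilon}\rfloor\}$. We may assume $x\ge N$, since $\tau^s\ge1$. We may also assume $N\ge C_l$ and $m\ge12\gamma^{-1}\log N$, since otherwise the right side of (4) exceeds one for large $C$. In particular, $m\ge2\ell$.

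Suppose $L(\mathbf x)\le e^{\gamma m/4}$. By (14), $\mathbb P(\varsigma>m/2)\le CNe^{-\gamma m/4}\le1/N$. With (12) and Lemma 9, this gives $\mathbb P((\mathcal R\cap\mathcal G)^c)\le N^{-\varepsilon/2}$.

Put $\chi=\varepsilon/20$. Apply Jensen's inequality on $\mathcal R\cap\mathcal G$ and Hölder's inequality on its complement. By Lemma 8,
$$\mathbb E[L(\mathbf x')^\chi]\le\Big(3N^2+\frac{L(\mathbf x)}N\Big)^\chi+\big(N^4L(\mathbf x)\big)^\chi N^{-\varepsilon(1-\chi)/2}\le L(\mathbf x)^\chi+3N .$$
Let $i_*$ be the first $i$ with $L(\mathbf x_i)>e^{\gamma m/4}$. If $\tau^s\le n$, then $i_*\le n-1$. Optional stopping and (16) give
$$e^{\chi\gamma m/4}\,\mathbb P(\tau^s\le n)\le m+1+3N(n-1)\le3Nn .$$
Taking $n=\lfloor x/N\rfloor$ proves (4). The second bound follows from (17).

For the last bound, note that in both steps of the HHJ scheme all four ancestors equal any given $i$ with probability at least $1/(8N)$. Count the labels whose four lineages coincide and avoid $N$. There are $N-1$ of them at the first observation time, and each resampling multiplies their mean number by at least $(N-1)/(8N)\ge1/16$. So each application makes both levels meet with probability at least $16^{-T}$. ∎

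*Proof of Corollary 1.* For the first statement, use (4) with $\varepsilon/(1+\varepsilon)$ in place of $\varepsilon$. For the others, use it with $\varepsilon/2$ and take $c'=\varepsilon/(4C)$. Then $\Delta_l^C\min\{T,N^{1-\varepsilon/2}\}$ is at least $\varepsilon T^{1-3\varepsilon/4}$ if $N\ge\varepsilon T$, and at least $T^{1/2-\varepsilon/2}$ if $N\ge\sqrt T$. For $N<\sqrt T$, use the second bound of Theorem 1. ∎

*Proof of Theorem 3.* We return to the original numbering of time.

*Meeting time.* Fix a level. Let $\mathsf C_t$ be the set of labels whose two lineages coincide and avoid $N$, and put $\Phi_t=N^{-1}\sum_{i\in\mathsf C_t}h_t(\xi_t^i)\le1.1$. Then $\mathbb E\Phi_1=1-1/N$. Under the transposed scheme, $P_t(A=\bar A=i)=\varphi_i/(Z_t\vee\bar Z_t)$ for $i\in\mathsf C_t$. Therefore
$$\mathbb E[\Phi_{t+1}|\mathcal F_t]=\Big(1-\frac1N\Big)\frac{Nz_t}{Z_t\vee\bar Z_t}\,\Phi_t .$$
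By Lemma 2, $\mathbb E\Phi_{t+1}\ge\mathbb E\Phi_t-C/\sqrt N$. The two outputs coincide with probability at least
$$\mathbb E\Big[\frac{Nz_T}{Z_T\vee\bar Z_T}\Phi_T\Big]\ge1-\frac{CT}{\sqrt N}.$$
If $N/T^2$ is large enough, each application therefore makes both levels meet with probability at least $\frac12$, from any references. This proves the tail bound.

*Continuity of the scheme.* For nonnegative vectors, let $r\otimes r'/e$ denote the residual term in (3), where $\|r\|_1=\|r'\|_1=e$. Two such terms satisfy
$$\big\|r\otimes r'/e-\tilde r\otimes\tilde r'/\tilde e\big\|_1\le\|r-\tilde r\|_1+2\|r'-\tilde r'\|_1 .$$
Hence a *mismatch* across levels, meaning $(A,\bar A)\ne(B,\bar B)$, has probability at most $C(\|w-p\|_1+\|\bar w-\bar p\|_1)$. In the initial step of the first chain, $A\ne B$ has probability at most $\|w-p\|_1$.

*Second moment.* Let $n=I+l+1$ and $J=(n+2)NT$. Generating the chains up to $(X(n),\bar X(n-1))$ takes at most $J$ unit-time Brownian segments and $J$ resampling draws.

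For each segment, take the supremum over the initial angle $v$ of the absolute difference between the fine and coarse increments of $U$. Let $\Gamma$ be the sum of these suprema. Let $\Gamma'$ be the corresponding sum for the absolute centred increments on both levels.

The centred increments are linear in $(\cos v,\sin v)$, so it suffices to control $v=0$ and $v=\pi/2$. Given $W^3$, the difference between levels is centred Gaussian with variance at most $\Delta\sum_{k\text{ odd}}\eta_k^2$. Thus
$$\|\Gamma\|_8\le CJ\Delta^{1/2},\qquad\|\Gamma'\|_8\le CJ.$$

Before the first mismatch, corresponding particles on the two levels use the same segments. They have equal angles, and their $U$-coordinates differ by at most $\Gamma$. Their weight vectors therefore differ by at most $C\Gamma$ in $\ell^1$. Given all the segments, a mismatch occurs with probability at most $CJ\Gamma$.

On $\{\bar\tau\le n\}$, (2) gives $|\widehat I_l|\le Cn\Gamma'$, and $|\widehat I_l|\le Cn\Gamma$ if there is no mismatch. Hence
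$$\mathbb E\big[\widehat I_l^{\,2}\mathbb 1_{\{\bar\tau\le n\}}\big]\le Cn^2\,\mathbb E\big[\Gamma^2+J\Gamma\Gamma'^2\big]\le Cn^2J^4\Delta^{1/2}.$$

Finally, the bound on $\Gamma'$ shows that each value of $G$ at iteration $i$ has $L^8$ norm at most $C(i+1)NT$. With the tail bound on $\bar\tau$ and Hölder's inequality, (2) gives $\|\widehat I_l\|_4\le CJ$. Therefore
$$\mathbb E\big[\widehat I_l^{\,2}\mathbb 1_{\{\bar\tau>n\}}\big]\le CJ^2\,2^{-(n-1)/2}\le CJ^2\Delta^{1/2}.$$
Adding the last two displays completes the proof. ∎
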